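# Infinite attention has finite reach: an exponential separation between the $d^{-1/2}$ and $d^{-1}$ kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wide attention networks have two known Gaussian process limits. One uses the standard $d^{-1/2}$ scaling with infinitely many heads. The other uses the $d^{-1}$ scaling with tied query and key weights, and has been regarded as the less expressive. We prove that the standard limit can be exponentially worse, and that no amount of depth repairs it. The task is to decide whether two named vertices of an $n$-vertex graph are connected, given its edges as tokens. Under the $d^{-1/2}$ scaling, the sensitivity of both the NNGP kernel and the NTK to a path of length $k$ is at most $\exp(-\Omega(k/\log n))$. The bound is uniform over depth, nonlinearities, skip connection weights and polynomially bounded softmax scales, and its exponent is optimal up to logarithmic factors. Regression with these kernels therefore needs $\exp(\Omega(n/\log n))$ examples. With tied weights, the NNGP kernel of the same architecture needs $O(n^2)$. Depth is removed from the analysis by embedding the kernel recursion in a bounded holomorphic family and applying the Schwarz lemma.

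## 1 Introduction

Infinite width limits turn questions about neural networks (NNs) into questions about two kernels: the neural network Gaussian process (NNGP) kernel, and the neural tangent kernel (NTK; Jacot et al., 2018). Hron et al. (2020) derived both for deep attention networks. A main purpose of stacking attention layers is to follow chains of references between tokens, and logarithmically many suitably chosen layers can decide graph connectivity (Sanford et al., 2024). We ask whether the limiting kernels retain this ability.

The answer depends on which limit is taken. Consider a head

$$f(x)=\zeta\big(\beta\, d^{-\gamma}\,Q(x)K(x)^\top\big)\,V(x),$$

where $\zeta$ is the row-wise softmax and $d$ is the dimension of the queries and keys. With $\gamma=\frac12$ and independent weights, the logits stay random, and the output becomes Gaussian as the number of heads grows. With $\gamma=1$, the logits become deterministic (Yang, 2019), and Hron et al. set $W^Q=W^K$ to keep them from vanishing. They argue that this second limit loses expressivity: deterministic attention weights cannot reproduce the convolutional kernel, whereas suitable random ones can.

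Later work has described what the $d^{-1/2}$ limit and its relatives can learn. Fu et al. (2023) treat one random attention layer, Lavie et al. (2024) decompose the kernel under permutations, and Davidovich & Ringel (2026) bound the complexity of the algorithms such limits can capture. Closest to us, Boix-Adserà et al. (2024) prove that a transformer kernel learns any fixed template task on abstract symbols from enough data. They find empirically that adding a multiple of the identity to $W^Q(W^K)^\top$ saves data, and Trockman & Kolter (2023) report gains from a related initialisation. We know of no earlier exponential separation between the two limits.

Two obstacles stand in the way of one. First, lower bounds usually come from a large orbit of targets under the symmetries of the learner (Abbe & Boix-Adserà, 2022). This is how Abbe et al. (2024) treat a variant of their cycle task, on which our task is modelled. Our two kernels share their orthogonal and permutation symmetries, so these cannot separate them. The bounds for a fixed target by Shoshani & Shamir (2025) and Abbe et al. (2025) avoid orbits, but concern parities and two-layer networks. Second, a kernel recursion can expand perturbations at every layer. A layer-by-layer estimate then becomes vacuous at large depth.

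We overcome both obstacles for the kernels of Hron et al., with the results shown in Table 1. The proof uses the classical reduction from parity to connectivity (Minsky & Papert, 1969; Furst et al., 1984), power series expansions of compositional kernels (Daniely et al., 2016; Liang & Tran-Bach, 2022), and the variance decomposition of Hoeffding (1948). The new step is to show that each layer's dependence on a long path can be *magnified exponentially* while the recursion stays bounded. The Schwarz lemma then controls the whole network at once.

**Table 1. Examples needed for test error $1/2$.** Entries are for NNGP regression with unit regulariser, $\beta\le\operatorname{poly}(n)$, and $r$ vertices per token. The lower bounds also hold for the NTK. For the NTK, the upper bounds are multiplied by the depth.

| Scaling | $\zeta$ | $r$ | Depth | Examples |
|---|---|---|---|---|
| $d^{-1/2}$ | softmax, ReLU, identity | $2$ | any | $\exp(\Omega(n/\log n))$ |
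| $d^{-1/2}$ | softmax, ReLU, identity | $\lceil16\log n\rceil$ | any | $\exp(\Omega(n/\log^5 n))$ |
| $d^{-1}$ | identity | $2$ | $O(\log n)$ | $O(n^2)$ |
| $d^{-1}$ | softmax | $2$ | $\operatorname{poly}(n)$ | $O(n^2)$ |
| $d^{-1}$ | softmax | $\lceil16\log n\rceil$ | $O(\log^2 n)$ | $O(n^2)$ |

## 2 Definitions and notation

**Neural networks:** An input $x\in\mathbb R^{n\times V}$ has $n$ tokens $x_a$ of unit norm. A linear embedding is followed by any number of layers

$$h\mapsto\operatorname{LayerNorm}\big(\sqrt\alpha\,h+\sqrt{1-\alpha}\,f(h)\big),\qquad\alpha\in[0,1].$$

The *branch* $f$ is either a dense block with nonlinearity $\phi$, or multi-head attention with scale $\beta\ge0$. In the latter case $\zeta$ is the softmax or an elementwise function. Elementwise functions are absolutely continuous with polynomially bounded derivative. All of $\alpha,\beta,\phi,\zeta$ may depend on the layer and on $n$.

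*Pooling* is the attention layer with $\zeta\equiv1/n$ and $\alpha=0$. The last layer is always pooling, and pooling may also occur earlier. Our task does not depend on token order, and we use no positional encodings.

**NNGP/NTK:** We work directly with the limiting kernels. For a pair of inputs, $\kappa=\kappa(x,x')$ and $\Theta=\Theta(x,x')$ are $n\times n$ blocks, both initially equal to $xx'^\top$. Each branch defines a map $\mathcal A$ (Hron et al., 2020, Theorems 1 and 3, Table 1):

$$
\begin{aligned}
\text{dense:}\quad&\mathcal A(\kappa)_{ab}=\mathbb E[\phi(z)\phi(z')],\\
d^{-1/2}:\quad&\mathcal A(\kappa)_{ab}=\sum_{i,j}\kappa_{ij}\,\mathbb E\big[\zeta(G(x))_{ai}\,\zeta(G(x'))_{bj}\big],\\
d^{-1}:\quad&\mathcal A(\kappa)=\zeta(\beta\kappa(x,x))\;\kappa\;\zeta(\beta\kappa(x',x'))^\top .
\end{aligned}\tag{1}
$$

Here $z,z'$ are standard normal with correlation $\kappa_{ab}$. The process $G$ is centred Gaussian, with $\mathbb E[G_{ai}(x)G_{bj}(x')]=\beta^2\kappa_{ab}(x,x')\kappa_{ij}(x,x')$. A layer performs the update

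$$\kappa\leftarrow\alpha\kappa+(1-\alpha)\mathcal A(\kappa),\qquad
\Theta\leftarrow\alpha\Theta+(1-\alpha)\big(\mathcal A(\kappa)+D\mathcal A(\kappa)[\kappa+\Theta]\big).\tag{2}$$

It then divides both $ab$ entries by $\sqrt{\kappa_{aa}(x,x)\kappa_{bb}(x',x')}$, computed from the updated $\kappa$ and assumed nonzero. The derivative $D\mathcal A$ is taken in the cross covariance, with the marginal laws held fixed. Evaluating it by Gaussian integration by parts gives the NTK formula in Appendix B.2 of Hron et al.

After the last layer, all entries of a block coincide. We write $\mathcal K$ for the resulting scalar NNGP kernel or NTK, normalised so that $\mathcal K(x,x)=1$. The norm of its reproducing kernel Hilbert space is $\|\cdot\|_{\mathcal K}$. *Regression* on $N$ examples with regulariser $\lambda>0$ returns the minimiser $\hat g$ of $\sum_{i\le N}(g(x^i)-y^i)^2+\lambda\|g\|_{\mathcal K}^2$. This is the Gaussian process posterior mean.

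**Task:** Let $n$ be even, $2\le r\le n/4$ and $V\ge2n$. Take two disjoint cycles of length $n/2$. Label their vertices by distinct symbols from $[V]$, among them $1$ and $2$. Each run $S$ of $r$ consecutive vertices gives a token $r^{-1/2}\sum_{s\in S}e_s$. For $r=2$ the tokens are the edges.

Let $\mathcal X$ be the set of these inputs. The label is $y(x)=1$ if the symbols $1$ and $2$ lie on the same cycle, and $y(x)=-1$ otherwise. For $1\le k\le n/4$, $\mathbb E_k$ averages over labellings in which they lie on one cycle at distance $k$. Similarly, $\mathbb E_\infty$ averages over labellings in which they are disconnected.

**Constants:** $c$ and $C$ denote positive absolute constants whose values may change between lines.

## 3 The reach of attention kernels

### 3.1 Limitations of the $d^{-1/2}$ scaling

We begin with an observation valid for all inputs.

**Proposition 1.** *Under the $d^{-1/2}$ scaling, for every layer and pair $x,x'$, there is a scalar function $\psi_{x,x'}$ such that $\kappa_{ab}(x,x')=\psi_{x,x'}(\langle x_a,x'_b\rangle)$ for all $a,b$. The same holds for $\Theta$.*

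Two orthogonal tokens joined by a short chain thus never become more similar than two unrelated tokens. This does not yet limit learning, since $\psi_{x,x'}$ depends on both inputs in their entirety. Our main result bounds the information it carries.

**Theorem 2 (finite reach).** *Consider any network under the $d^{-1/2}$ scaling, of any depth. Let $M\ge n$ bound the scales $\beta$ of its softmax layers, and let $\mathcal K$ be its NNGP kernel or NTK. For every $g$ and $1\le k\le n/4$,*

$$\big|\mathbb E_k\,g-\mathbb E_\infty\,g\big|\;\le\;8\,\|g\|_{\mathcal K}\,\exp\Big(-\frac{c\,k}{r^4\log M}\Big).$$

**Corollary 3.** *In this setting, take any $N$ training inputs from $\mathcal X$ with any labels in $[-1,1]$. For $x$ uniform on $\mathcal X$,*

$$\mathbb E\big(\hat g(x)-y(x)\big)^2\;\ge\;1-\frac{C\,r^4\,\log M\,\log(n+N/\lambda)}{n}.$$

The zero predictor has error $1$. For edge tokens and $M=\operatorname{poly}(n)$, improving on it by a constant requires $N/\lambda\ge\exp(\Omega(n/\log n))$. If $N/\lambda$ is polynomial, the predictor detects paths of length only $O(\log^2n)$.

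For polynomial $V$ and $M$, a single attention layer attains the exponent of Theorem 2 up to logarithmic factors.

**Proposition 4.** *For $r=2$, there is a $d^{-1/2}$ network with one attention layer besides pooling whose NNGP kernel has the following property. For each $k$, some $g$ with $\|g\|_{\mathcal K}\le1$ satisfies $\mathbb E_kg-\mathbb E_\infty g\ge V^{-Ck}$.*

### 3.2 Learning connectivity under the $d^{-1}$ scaling

With tied weights, each token attends to those that resemble it, and depth propagates similarity along the graph.

**Theorem 5.** *Let $n\ge C$. Consider $L$ attention layers under the $d^{-1}$ scaling, followed by a ReLU dense layer with $\alpha=0$, and pooling. Assume one of the following:*

**(I)** *$\zeta$ is the identity, $\beta=1$, $\alpha=0$, $r=2$ and $L=\lceil3\log_3n\rceil$;*

**(II)** *$\zeta$ is the softmax, $\beta=16\log n$, $\alpha=\frac12$ and $L=\lceil Cn^{11}\log n\rceil$;*

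**(III)** *$\zeta$ is the softmax, $\beta=16\log n$, $\alpha=\frac12$, $r\ge\beta$ and $L=\lceil C\log^2n\rceil$.*

*For any distribution on $\mathcal X$, NNGP regression with $\lambda=1$ on $N$ independent examples has expected squared test error at most $C(n^2/N+n^{-2})$. For the NTK, the bound is $C(Ln^2/N+n^{-2})$.*

## 4 Conclusion

Under the standard scaling, the length of the chains an attention kernel can follow in our task grows only logarithmically with the amount of data, however deep the network is. Tying queries to keys removes this restriction. The comparison through convolutions by Hron et al. (2020) therefore does not rank the two limits, and the initial correlation between queries and keys can be worth an exponential factor in data.

Our results concern the limiting kernels without positional encodings. They permit exponentially small regularisers, but do not cover exact interpolation. They also do not cover feature learning, or the non-Gaussian limits with finitely many heads (Sakai et al., 2025).

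## A Proofs

**Notation:** We identify a token with its set of $r$ symbols. A symbol is *shared* by $x$ and $x'$ if it occurs in both. The kernels depend only on Gram matrices, so they are defined and positive semidefinite for vocabularies of any size.

**Proof technique:** Section A.1 reduces each kernel block to $r+1$ numbers. Section A.2 proves Theorem 2 from a statement about one layer, which is established in Section A.3. Sections A.1 to A.4 assume the $d^{-1/2}$ scaling.

### A.1 The kernel recursion on profiles

*Proof of Proposition 1.* We use induction over layers. The diagonal entries of $\kappa(x,x)$ and $\kappa(x',x')$ equal one. Hence the joint law of the rows $G_{a\cdot}(x)$ and $G_{b\cdot}(x')$ depends on $(a,b)$ only through $\kappa_{ab}$. It follows that the $ab$ entries in (2) depend on $(a,b)$ only through $\kappa_{ab}$ and $\Theta_{ab}$. In particular the updated $\kappa_{aa}(x,x)$ does not depend on $a$, so normalisation preserves the claim. ∎

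For $x,x'\in\mathcal X$ and $0\le j\le r$, define

$$B_j(x,x')_{ab}=\binom{|x_a\cap x'_b|}{j}.$$

Equivalently, $B_j=\sum_{|S|=j}\mathbf 1_S\mathbf 1_S'^\top$, where $\mathbf 1_S$ and $\mathbf 1'_S$ indicate the tokens of $x$ and $x'$ that contain $S$. A block has *profile* $K=(K_0,\dots,K_r)$ if it equals $\sum_jK_jB_j$. The input blocks have profile $(0,1/r,0,\dots,0)$.

If a block has profile $K$, its entrywise $t$-th power has profile $K^{*t}$, where

$$(K^{*t})_i=\sum_{S_1\cup\dots\cup S_t=[i]}K_{|S_1|}\cdots K_{|S_t|},\qquad K^{*0}=(1,0,\dots,0).$$

Suppose that, at the input of some layer, every $\kappa(x,x)$ has the same profile $p\ge0$. Normalisation gives $\sum_j\binom rjp_j=1$. We define a power series $\Phi$ with the following property: if $\kappa$ and $\Theta$ have profiles $K$ and $H$, then $\mathcal A(\kappa)$ and $D\mathcal A(\kappa)[\Theta]$ have profiles $\Phi(K)$ and $D\Phi(K)[H]$.

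The tool is Mehler's formula. For centred jointly Gaussian vectors $z,z'$ with cross covariance $\Gamma$,

$$\mathbb E[P(z)P'(z')]=\sum_{t\ge0}[P,P']_t,\qquad[P,P']_t:=\frac1{t!}\big\langle\mathbb E\nabla^tP(z),\;\Gamma^{\otimes t}\,\mathbb E\nabla^tP'(z')\big\rangle.\tag{3}$$

Derivatives are understood in the sense of distributions where necessary. The termwise derivative of (3) in $\Gamma_{ij}$ is the expansion of $\mathbb E[\partial_iP\,\partial_jP']$, so it agrees with Gaussian integration by parts.

**Dense and elementwise branches:** Here (3) gives, respectively,

$$\Phi(K)=\sum_t\phi_t\,K^{*t},\qquad
\Phi(K)=\sum_t\zeta_t\Big(\sum_j(K^{*(t+1)})_j\,\mathbf 1^\top B_j\mathbf 1\Big)K^{*t},\tag{4}$$

where $\phi_t,\zeta_t\ge0$ are the squared Hermite coefficients of $\phi$ and $\zeta(\beta\,\cdot)$.

**Softmax branches:** Put

$$\Sigma=\sum_{j\ge1}p_jB_j(x,x),\qquad\Gamma=\sum_{j\ge1}K_jB_j(x,x'),\qquad v=\Sigma_{aa}=1-p_0.$$

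For $I=(i_0,\dots,i_t)$, let $P_I(z)=\partial_{i_1}\cdots\partial_{i_t}\zeta(\beta z)_{i_0}$. Let $T_t$ be the tensor with entries $\mathbb EP_I(z)$, where $z\sim\mathcal N(0,\Sigma)$, and define $T'_t$ likewise from $x'$. The softmax sums to one and ignores common shifts of its arguments. Therefore (3) gives

$$\Phi(K)=K_0\,K^{*0}+\sum_{t\ge0}F_t(K)\,K^{*t},\qquad F_t(K)=\frac1{t!}\big\langle T_t,\Gamma^{\otimes(t+1)}T'_t\big\rangle.\tag{5}$$

Each $F_t$ is a homogeneous polynomial of degree $t+1$ in $K_1,\dots,K_r$:

$$F_t(K)=\frac1{t!}\sum_{S_0,\dots,S_t\ne\emptyset}K_{|S_0|}\cdots K_{|S_t|}\;T_t[\mathbf 1_{S_0},\dots,\mathbf 1_{S_t}]\;T'_t[\mathbf 1'_{S_0},\dots,\mathbf 1'_{S_t}].\tag{6}$$

**The diagonal:** Write $\Phi^\circ$ and $F^\circ_t$ for the case $x'=x$. By (4) and (6), their coefficients are nonnegative. They do not depend on $x$, because all inputs in $\mathcal X$ have the same Gram matrix up to token order. The series $\Phi^\circ(p)$ and $D\Phi^\circ(p)$ converge, since their nonnegative terms add up to finite diagonal entries of $\mathcal A$ and $D\mathcal A$.

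By induction, at every layer the blocks $\kappa(x,x)$ and $\Theta(x,x)$ have nonnegative profiles $p$ and $\theta$ that do not depend on $x$. Normalisation is thus division by a constant $Z>0$, and (2) becomes

$$K\leftarrow\frac{\alpha K+(1-\alpha)\Phi(K)}Z,\qquad
H\leftarrow\frac{\alpha H+(1-\alpha)\big(\Phi(K)+D\Phi(K)[K+H]\big)}Z.\tag{7}$$

The pair $(p,\theta)$ follows (7) with $\Phi^\circ$ in place of $\Phi$.

### A.2 Proof of Theorem 2

Let $C_0$ be a large absolute constant, and set

$$m=\lfloor k/r\rfloor,\qquad w=\lceil C_0r^3\log M\rceil,\qquad q=\Big\lfloor\frac{m-1}{2(w+1)}\Big\rfloor.$$

We prove the bound $4\cdot2^{-q/2}\|g\|_{\mathcal K}$. This suffices because $q\ge ck/(r^4\log M)-2$. Since $|g|\le\|g\|_{\mathcal K}$ pointwise, we may assume $q\ge1$.

**Switches:** Arrange the vertices in two rows, with columns indexed by $\mathbb Z_{n/2}$, and join consecutive vertices in each row. For $u\in[m]$, *switch* $u$ consists of the gap between columns $ur-1$ and $ur$, together with its mirror image between columns $-ur$ and $-ur+1$. Given $\sigma\in\{0,1\}^m$, cross the two edges in both gaps of switch $u$ whenever $\sigma_u=1$.

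The total number of crossings is even, so the graph always consists of two cycles of length $n/2$. Place the symbols $1$ and $2$ in the first row, in columns $0$ and $k$. They are at distance $k$ if $\chi(\sigma):=(-1)^{\sum_u\sigma_u}$ equals $1$, and are disconnected otherwise. For a uniform labelling $\pi$ of the other vertices, the resulting input $x(\sigma,\pi)$ therefore satisfies

$$\mathbb E_kg-\mathbb E_\infty g=2\,\mathbb E\big[\chi(\sigma)\,g(x(\sigma,\pi))\big].\tag{8}$$

Index each token by its first vertex. Gaps of different switches are at least $r$ columns apart, so each token depends on at most one bit of $\sigma$.

For $1\le u<m$, *segment* $u$ consists of the $4r$ vertices between switches $u$ and $u+1$. Exchanging the labels of the two rows within segment $u$ has the same effect on the set of tokens as flipping $\sigma_u$ and $\sigma_{u+1}$.

A *window* consists of $w+1$ consecutive segments and the $w$ switches between them. Fix $2q$ disjoint windows.

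**Clean windows:** Fix $\pi$ and another input $x'$. Call a window *clean* if none of its symbols occurs in $x'$. Suppose that $q$ windows are clean. Call their $wq$ bits *free*, and fix all other bits. Let $\tau\in\{\pm1\}^q$ record the parity of the bits in each of these windows.

A token that depends on a free bit lies inside a clean window. Hence neither the matrices $B_j(x,x')$ nor the tokens containing a shared symbol depend on the free bits.

**Lemma 6.** *For every branch, $\Phi$ depends on the free bits only through $\tau$. Extend it to a function $\Phi(K;\tau)$ that is affine in each coordinate of $\tau\in\mathbb C^q$. Whenever $|K_j|\le p_j$ for all $j$ and $\|\tau\|_\infty\le2^{w/2}$,*

$$|\Phi_i(K;\tau)|\le\Phi^\circ_i(p),\qquad|\partial_j\Phi_i(K;\tau)|\le\partial_j\Phi^\circ_i(p)\qquad\text{for all }i,j,$$

*where $\partial_j=\partial/\partial K_j$. The series converge uniformly on this complex domain.*

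The lemma is proved in Section A.3. Run (7) with $\Phi(\cdot\,;\tau)$, using the same complex $\tau$ in every layer. By Lemma 6 and induction, the profiles are holomorphic on $\|\tau\|_\infty<2^{w/2}$, and satisfy $|K_j|\le p_j$ and $|H_j|\le\theta_j$ at every layer.

After the final pooling only the $j=0$ coordinate remains. We obtain a holomorphic function $\mathcal K(\tau)$ with $|\mathcal K(\tau)|\le1$, which equals $\mathcal K(x(\sigma,\pi),x')$ on $\{\pm1\}^q$. Consider

$$\eta\;\mapsto\;2^{-q}\sum_{\tau\in\{\pm1\}^q}\tau_1\cdots\tau_q\,\mathcal K(\eta\tau),\qquad|\eta|<2^{w/2}.$$

This function is bounded by one. Only monomials that are odd in every coordinate survive the sum, so it vanishes to order at least $q$ at zero. The Schwarz lemma at $\eta=1$ gives

$$\Big|\mathbb E_{\text{free bits}}\big[\chi(\sigma)\,\mathcal K(x(\sigma,\pi),x')\big]\Big|\le2^{-wq/2}.\tag{9}$$

The depth does not appear in this bound.

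**Averaging over symbols:** Typical pairs of inputs may share too many symbols to have clean windows. Positive semidefiniteness lets us reduce to pairs that share few.

Condition on the labels outside the segments. The segments contain $J=4r(m-1)$ vertices, whose labels form a uniform $J$-subset $A$ of the remaining $V-n+J\ge2J$ symbols. Define

$$\mu_A=\mathbb E\big[\chi(\sigma)\,\mathcal K(x(\sigma,\pi),\cdot)\bigm|A\big].$$

By symmetry, $\langle\mu_A,\mu_{A'}\rangle_{\mathcal K}=\xi(|A\cap A'|)$ for a function $\xi$ that does not depend on $V$. Lemma 10 gives $\xi(s)=\sum_j\delta_j\binom sj$ with all $\delta_j\ge0$.

If $|A\cap A'|=j\le q$, at least $q$ of the $2q$ windows are clean. Thus (9) yields $\delta_j\le\xi(j)\le2^{-wq/2}$ for $j\le q$. We also have $\sum_j\delta_j\binom Jj=\xi(J)\le1$.

For independent $A$ and $A'$, a given $j$-subset of $A$ lies in $A'$ with probability at most $2^{-j}$. Using $2^{w/2}\ge2n$,

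$$\|\mathbb E\mu_A\|_{\mathcal K}^2=\mathbb E\,\xi(|A\cap A'|)\le\sum_j\delta_j\binom Jj2^{-j}\le2n^q\,2^{-wq/2}+2^{-q}\le3\cdot2^{-q}.$$

Apply the Cauchy–Schwarz inequality to $\langle g,\mathbb E\mu_A\rangle_{\mathcal K}$ and average over the conditioned labels. By (8), the theorem follows. ∎

### A.3 Proof of Lemma 6

The series (4) do not depend on the free bits. The Cauchy–Schwarz inequality gives $0\le\mathbf 1^\top B_j(x,x')\mathbf 1\le\mathbf 1^\top B_j(x,x)\mathbf 1$, so they are dominated coefficientwise by $\Phi^\circ$. This settles dense and elementwise branches.

For a softmax branch we use three estimates, proved below. In the last two we assume $\beta v>0$. Otherwise $T_t$ does not depend on $\sigma$, and the first estimate alone suffices.

**Lemma 7 (slack).** *Each coefficient of $F_t$ is at most $1-1/n$ times the corresponding coefficient of $F_t^\circ$ in absolute value.*

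**Lemma 8 (low degrees).** *For $0\le s\le r+1$ and $j\ge1$,*

$$F_s^\circ(p)\ge M^{-Cr^3}\,v\,(\beta^2v)^s,\qquad\partial_jF_s^\circ(p)\ge M^{-Cr^3}(\beta^2v)^s.$$

**Lemma 9 (switching).** *Each $F_t$ depends on the free bits only through $\tau$. Write $F_t=\sum_{U\subseteq[q]}F_t^U\prod_{u\in U}\tau_u$. If $|K_i|\le p_i$ for all $i$, then for $0\le s\le r+1$ and $j\ge1$,*

$$\sum_t\binom ts|F_t^U(K)|\le M^{Cr}\,2^{-w|U|}\,v\,(\beta^2v)^s,\qquad
\sum_t\binom ts|\partial_jF_t^U(K)|\le M^{Cr}\,2^{-w|U|}(\beta^2v)^s.$$

The powers of $v$ and $\beta$ in Lemmas 8 and 9 match. This matters because $v$ can be arbitrarily small in a deep network.

Any tuple of sets with union $[i]$ has a subtuple of length at most $r+1$ with the same union, and the subtuple can be required to include one prescribed position. Summing over each remaining position costs a factor of at most $\sum_{S\subseteq[r]}p_{|S|}=1$. Hence

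$$(p^{*t})_i\le\sum_{s\le r+1}\binom ts(p^{*s})_i,\qquad\partial_j(p^{*t})_i\le\sum_{s\le r+1}\binom ts\partial_j(p^{*s})_i.\tag{10}$$

In the second inequality, the prescribed position is the differentiated one.

Let $\Psi_i=\sum_tF_t^\circ(p)(p^{*t})_i$. Combining (10) with Lemmas 8 and 9 gives

$$\sum_t|F^U_t(K)|\,|(K^{*t})_i|\le M^{Cr^3}\,2^{-w|U|}\,\Psi_i.$$

The polynomial $F_t^\emptyset$ is an average of polynomials obeying Lemma 7, so it obeys that lemma too. Moreover $\sum_{U\ne\emptyset}2^{-w|U|/2}\le2n\,2^{-w/2}$. For $\|\tau\|_\infty\le2^{w/2}$, we conclude that

$$\Big|\sum_tF_t(K;\tau)(K^{*t})_i\Big|\le\Big(1-\frac1n+2n\,2^{-w/2}M^{Cr^3}\Big)\Psi_i\le\Psi_i,$$

provided $C_0$ is large enough. Adding the term $K_0K^{*0}$ of (5) gives the first inequality of Lemma 6.

For the second, the product rule produces the two sums $\sum_t(\partial_jF_t)(K^{*t})_i$ and $\sum_tF_t\,\partial_j(K^{*t})_i$. The same calculation bounds each by its diagonal counterpart. The first sum uses the derivative bounds in Lemmas 8 and 9, and vanishes when $j=0$. The second uses the derivative bound in (10). Uniform convergence follows from Lemma 7, since the extension is a finite linear combination of the series at $\tau\in\{\pm1\}^q$. ∎

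*Proof of Lemma 7.* Fix the sizes $|S_0|,\dots,|S_t|$ in (6), and give each tuple the weight $T_t[\mathbf 1_{S_0},\dots,\mathbf 1_{S_t}]^2$. Every tuple involves at least one symbol. The automorphisms of the graph preserve the weights and act transitively on vertices. So the tuples involving any given symbol of $x$ carry at least a fraction $1/n$ of the total weight.

The same holds for $x'$, with the same total. Each input has a symbol that is not shared, and only tuples of shared symbols contribute to (6). The Cauchy–Schwarz inequality finishes the proof. ∎

*Proof of Lemma 8.* Since $q\ge1$, the cycles have length at least $2r(r+2)$. Choose tokens $a_0,\dots,a_s$ on one cycle, at mutual distances at least $2r$. We first show that

$$\mathbb E\prod_{l=0}^s\zeta(\beta z)_{a_l}\ge M^{-Cr^3},\qquad z\sim\mathcal N(0,\Sigma).\tag{11}$$

The coordinates of $\bar z=z/\sqrt v$ are standard normal. Distinct coordinates have correlation in $[0,1-1/r]$, because $\binom{r-1}j/\binom rj\le1-1/r$ for $j\ge1$. The $\bar z_{a_l}$ are independent, and each coordinate is correlated with at most one of them.

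Regress $\bar z$ on these $s+1$ variables, and put $R=2\sqrt{\log n}$. With probability at least $1/2$, all residuals are at most $R$. Independently, each $\bar z_{a_l}$ lies in $[rR,\,rR+1/M]$ with probability at least $M^{-Cr^2}$. On the intersection of these events, every coordinate of $\bar z$ is at most $rR+1/M$. Since $\beta\sqrt v\le M$, each factor in (11) is then at least $1/(en)$. This proves (11).

In $\partial_jF_s^\circ$, keep only the term in which the first tensor factor is differentiated. The other terms are nonnegative. By Cauchy–Schwarz,

$$\partial_jF_s^\circ(p)\ge\frac{\langle T_s,(B_j\otimes\Sigma^{\otimes s})T_s\rangle}{s!}\ge\frac{T_s[B_je_{a_0},\Sigma e_{a_1},\dots,\Sigma e_{a_s}]^2}{s!\,2^r\,v^s},$$

where $B_j=B_j(x,x)$. The vectors in brackets are nonnegative and have disjoint supports. For distinct indices,

$$P_I(z)=(-\beta)^s\,s!\prod_{l=0}^s\zeta(\beta z)_{i_l}.$$

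All terms of the contraction therefore have the same sign. Keeping only $I=(a_0,\dots,a_s)$ and using (11) proves the second bound.

The first follows from Euler's identity $(s+1)F_s^\circ(p)=\sum_{j\ge1}p_j\,\partial_jF_s^\circ(p)$ and $\sum_{j\ge1}p_j\ge2^{-r}v$. ∎

*Proof of Lemma 9.* Take independent standard normal variables $Y_S$, indexed by nonempty sets of symbols. Realise $z$ for all $\sigma$ at once as

$$z_a=\sum_{\emptyset\ne S\subseteq x_a}\sqrt{p_{|S|}}\;Y_S,$$

and realise $z'$ from $x'$ in the same way. Let $\mathcal F$ be generated by the $Y_S$ for which $S$ consists of shared symbols.

The rows of $\Gamma$, and of $B_j(x,x')$ for $j\ge1$, vanish except at tokens containing a shared symbol. We need only consider tuples $I$ of such tokens. Put $h_I(\sigma)=\mathbb E[P_I(z)\mid\mathcal F]$.

*Step 1: dependence on $\tau$ only.* Exchange the two rows of a segment lying between two free switches. This permutes symbols that are not shared, and fixes every token in $I$. The function $P_I$ is symmetric in the remaining coordinates. Hence $h_I$ is unchanged when two adjacent free bits of a window are flipped. So $h_I$, and with it $F_t$, depends only on $\tau$. Write $h^U_I$ for its Fourier coefficients in $\tau$.

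*Step 2: the Fourier coefficients are small.* Fix all the $Y_S$. For $i\in I$,

$$\zeta(\beta z)_i=\int_0^\infty e^{-\eta}\prod_{a\ne i}\exp\big(-\eta\,e^{\beta(z_a-z_i)}\big)\,d\eta .$$

Here $z_i$ depends on no free bit, and each $z_a$ depends on at most one. Thus $\zeta(\beta z)_i$ is a probability mixture of products $\prod_u\omega_u(\sigma_u)$ with $0\le\omega_u\le1$. The same is true of every monomial in these softmax weights. The correlation of such a product with the parity of $l$ bits is at most $2^{-l}$ in absolute value, because $|\omega_u(0)-\omega_u(1)|/2\le\frac12$.

If $I$ has length $s+1$, then $P_I$ is a polynomial in the weights indexed by $I$. Its coefficients have absolute sum at most $(2\beta)^ss!$, by induction from $\partial_j\zeta_i=\beta\zeta_i(\delta_{ij}-\zeta_j)$. Therefore

$$|P_I|\le(2\beta)^ss!,\qquad|h_I^U|\le(2\beta)^ss!\;2^{-w|U|}.$$

*Step 3: summing over degrees.* Expand $P_I(z)$ and $P_{I'}(z')$ in the orthonormal Hermite basis of the $Y_S$. The bracket $[P_I,P_{I'}]_t$ of (3) is the sum of products of their matching coefficients of degree $t$. Each product is weighted by a monomial in the ratios $K_j/p_j$, read as zero if $p_j=0$. These monomials have modulus at most one, and only $\mathcal F$-measurable basis elements contribute. By Cauchy–Schwarz and Parseval,

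$$\sum_t\big|[P_I,P_{I'}]_t^U\big|\le\|h_I^U\|_2\,\|P_{I'}\|_2\le\big((2\beta)^ss!\big)^2\,2^{-w|U|}.\tag{12}$$

Directly from the definitions, for $t\ge s$,

$$\binom tsF_t=\frac1{s!}\sum_{I,I'\in[n]^{s+1}}\;\prod_{l=0}^s\Gamma_{i_li'_l}\;[P_I,P_{I'}]_{t-s}.\tag{13}$$

All entries of $\Gamma$ have modulus at most $v$, so (12) gives the first bound.

Now differentiate (13) in $K_j$. Differentiating a factor $\Gamma$ replaces it by an entry of $B_j$, which is at most $2^r$. Differentiating the bracket gives $\sum_{a,b}(B_j)_{ab}[\partial_aP_I,\partial_bP_{I'}]_{t-s-1}$, to which (12) applies with $s+1$ in place of $s$. Since $\beta^2v\le M^2$, both contributions satisfy the second bound. ∎

### A.4 Sample complexity and sharpness

*Proof of Corollary 3.* Comparing $\hat g$ with the zero function gives $\|\hat g\|_{\mathcal K}^2\le N/\lambda$. By Theorem 2, $|\mathbb E_k\hat g-\mathbb E_\infty\hat g|\le1/n$ for all $k\ge k_0:=Cr^4\log M\log(n+N/\lambda)$. For these $k$,

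$$(1-\mathbb E_k\hat g)^2+(1+\mathbb E_\infty\hat g)^2\ge2-2/n.$$

Under the uniform distribution, each finite distance has probability at most $2/(n-1)$. The finite distances together have probability in $[\frac12-\frac1n,\frac12]$. Pair each finite distance $k\ge k_0$ with an equal mass of disconnected inputs. Jensen's inequality then bounds the error below by $(2-\frac2n)(\frac12-\frac1n-\frac{2k_0}{n-1})\ge1-Ck_0/n$. ∎

*Proof of Proposition 4.* Use identity attention with $\beta=1$, pooling, a ReLU dense layer, and pooling, all with $\alpha=0$. Let $Q=x^\top x$, and let $\bar x$ be the normalised mean token. After the first pooling, the kernel is

$$\langle\bar x,\bar x'\rangle\,\langle Q,Q'\rangle_F\big/\|Q\|_F^2 .$$

Since $\bar x_1=n^{-1/2}$ and $\|Q\|_F^2=3n/2$, every entry of $Q$ is a function of norm at most $Cn$ for this kernel.

Let $t\in\{k,k+1\}$ be even. The ReLU coefficient $\phi_t$ is at least $C^{-t}$. The function $(Q^t)_{12}$ is a sum of $V^{t-1}$ products of $t$ entries of $Q$, so its norm for the final kernel is at most $(CnV)^t$.

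On the symbols of $x$, the matrix $Q$ is the identity plus half the adjacency matrix. Hence $(Q^t)_{12}$ vanishes on disconnected inputs, and is at least $2^{-k}$ at distance $k$. ∎

### A.5 Proof of Theorem 5

Order the vertices and tokens along the cycles. At each layer, $\rho=\kappa(x,x)$ is then the same matrix for all $x\in\mathcal X$. It is invariant under the automorphisms of the graph, so all its entries between different cycles share one value $\omega\ge0$. Let $1-\delta$ be the mean of its entries within a cycle. We first show that after $L$ layers,

$$\delta\le2n^{-3},\qquad\omega\le n^{-3}.\tag{14}$$

**Identity attention:** Each layer maps $\rho$ to a multiple of $\rho^3$, so $\omega=0$. On each cycle the initial eigenvalues are $1+\cos(4\pi j/n)$. The quantity $\delta$ is the share of the trace carried by nonconstant eigenvectors. Hence $\delta\le n(1-c/n^2)^{3^L}$, which gives (14).

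**Softmax attention:** The matrix $A=\zeta(\beta\rho)$ is symmetric and doubly stochastic. It is positive semidefinite by the Schur product theorem. All the matrices involved are circulant over $\mathbb Z_{n/2}\times\mathbb Z_2$, so they commute. The update is $\rho\leftarrow(I+A^2)\rho/Z$, where

$$Z=1+\tfrac1n\operatorname{tr}(A^2\rho)\le1+\tfrac1n\operatorname{tr}(A\rho)=2-D,\qquad D:=\sum_iA_{ai}(1-\rho_{ai}).$$

The eigenvalue of $\rho$ on the constant vector is $n\Lambda_+/2$, with $\Lambda_+=1-\delta+\omega$. Each layer multiplies $\Lambda_+$ by $2/Z\ge1+D/2$.

*Step 1: neighbours stay close.* We have $\rho=\rho^0P$, where $\rho^0$ is the input Gram matrix and $P$ is a symmetric circulant with nonnegative entries. In particular $P_{aa}\le\rho_{aa}=1$. If $\mathsf S$ is the cyclic shift, then

$$(2I-\mathsf S-\mathsf S^{-1})\rho^0=(2I-\mathsf S^r-\mathsf S^{-r})/r.$$

Multiplying by $P$ gives $1-\rho_{a,a+1}=(P_{aa}-P_{a,a+r})/r\le1/r$ at every layer.

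*Step 2: a lower bound on $D$.* We claim $D\ge\varepsilon\delta$, with $\varepsilon=n^{-11}$ in case (II) and $\varepsilon=c/\beta$ in case (III).

In case (II), Step 1 gives $A_{a,a+1}\ge e^{-\beta/2}/n=n^{-9}$. The triangle inequality gives $\delta\le n^2(1-\rho_{a,a+1})$, and the claim follows.

In case (III), use the pseudometric $\sqrt{\beta(1-\rho_{ab})}$. Neighbours are within distance $1$, and all unit balls contain equally many tokens. If the whole cycle of $a$ lies within distance $2$ of $a$, then $A_{ai}\ge e^{-4}/n$ on that cycle, so $D\ge c\delta$. Otherwise some token $b$ lies at a distance in $(2,3]$ from $a$. The unit ball around $b$ is disjoint from the one around $a$, and receives at least $e^{-16}$ times as much attention from $a$. Thus a constant share of the attention goes beyond distance $1$, and $D\ge c/\beta$.

*Step 3: convergence.* Since $\delta\ge(1-\Lambda_+)_+$, each layer multiplies $\Lambda_+$ by at least $1+\varepsilon(1-\Lambda_+)_+/2$. Initially $\Lambda_+\ge1/n$. Therefore $\Lambda_+\ge1-n^{-3}$ after $C\varepsilon^{-1}\log n$ layers.

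*Step 4: the cycles stay apart.* The vector equal to $1$ on one cycle and $-1$ on the other has eigenvalue $n\Lambda_-/2$, with $\Lambda_-=1-\delta-\omega$. Let $\iota$ be the attention a token pays to the other cycle. Each layer multiplies $\Lambda_-/\Lambda_+$ by $(1+(1-2\iota)^2)/2\ge1-2\iota$.

This ratio starts at one, so $\omega\le1-\Lambda_-/\Lambda_+\le2\sum\iota$, summed over the preceding layers. While $\omega\le n^{-3}$, we have $\iota\le ne^{-\beta(1-\omega)}\le2n^{-15}$. By induction $\omega\le4Ln^{-15}\le n^{-3}$ throughout. Together with Step 3, this proves (14).

**A predictor of small norm:** Unrolling the attention layers gives

$$\kappa(x,x')=\sum_{\mathcal I}R_{\mathcal I}\,xx'^\top R_{\mathcal I}^\top .$$

Here $\mathcal I$ ranges over subsets of the layers, and $R_{\mathcal I}$ is a nonnegative multiple of the product of their attention matrices. The NTK is the same sum with weights $1+2|\mathcal I|$.

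Token $a$ therefore has the feature vector $\varphi_a(x)=\sum_iu_{ai}\otimes e_{\pi(i)}$, where $\pi(i)$ is the symbol at vertex $i$. The vector $u_{ai}$ has coordinates $(R_{\mathcal I}E)_{ai}$, where $E$ is the token–vertex incidence matrix divided by $\sqrt r$. It does not depend on $x$.

Average $u_{ai}$ over the tokens $a$ of one cycle. By symmetry, the result is a vector $u_+$ if $i$ lies on that cycle, and a vector $u_-$ otherwise. The attention matrices are positive semidefinite, so $u_+\pm u_-$ have nonnegative coordinates. In particular $\|u_+\|\ge\|u_-\|$.

The two mean features have squared norm $1-\delta$ and inner product $\omega$. This gives

$$\|u_+\|^2\ge(1-\delta)/n,\qquad\langle u_+,u_-\rangle=\omega/n.$$

Each $\varphi_a$ lies at distance $\sqrt\delta$ from the mean feature of its cycle. By (14), for $j\in\{1,2\}$,

$$l_j(\varphi_a):=\frac{\langle\varphi_a,\,u_+\otimes e_j\rangle}{\|u_+\|^2}=\mathbb 1\{a\text{ lies on the cycle of symbol }j\}+O(1/n).$$

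The functionals $l_j$ have norm $O(\sqrt n)$. Define

$$g_*(x)=\frac4n\sum_al_1(\varphi_a)\,l_2(\varphi_a)-1=y(x)+O(1/n).$$

The normalised ReLU layer acts entrywise as $t\mapsto\frac1\pi+\frac t2+\frac{t^2}{2\pi}+\cdots$, with nonnegative coefficients. Its constant and quadratic terms show that $\|g_*\|_{\mathcal K}^2\le Cn^2$ for the NNGP kernel.

The unnormalised NTK dominates the NNGP kernel in the positive semidefinite order. Its diagonal is at most $1+2L$ after the attention layers. It is at most $CL$ at the output, since the last normalisation divides by at least $1/\pi$. Hence $\|g_*\|_{\mathcal K}^2\le CLn^2$ for the NTK.

**Test error:** Fit the regression to $N+1$ independent examples, with kernel matrix $\mathbf K$. The $i$-th leave-one-out residual equals the fitted residual divided by $((\mathbf K+I)^{-1})_{ii}$, which is at least $1/(\mathbf K_{ii}+1)=\frac12$. The squared fitted residuals sum to at most the objective value at $g_*$, which is at most $\|g_*\|_{\mathcal K}^2+C(N+1)n^{-2}$. By exchangeability, the expected test error with $N$ examples is at most $4\|g_*\|_{\mathcal K}^2/(N+1)+Cn^{-2}$. ∎

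### A.6 Auxiliary results

The following is the kernel form of the decomposition of Hoeffding (1948).

**Lemma 10.** *Suppose $(A,A')\mapsto\xi(|A\cap A'|)$ is positive semidefinite on the $J$-subsets of an infinite set. Then $\xi(s)=\sum_{j=0}^J\delta_j\binom sj$ with all $\delta_j\ge0$.*

*Proof.* Newton's formula gives the expansion with $\delta_j=\sum_i(-1)^{j-i}\binom ji\xi(i)$. Take $j$ pairs of elements and $Q$ further sets of size $J-j$, all mutually disjoint. For $\epsilon\in\{\pm1\}^j$ and $l\in[Q]$, form a $J$-subset from the $l$-th further set and the element of each pair selected by $\epsilon$. Give it the weight $\epsilon_1\cdots\epsilon_j/Q$. The resulting quadratic form is nonnegative, and tends to $2^j\delta_j$ as $Q\to\infty$. ∎
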